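\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Tight Inapproximability and Exact Complexity\\ of Instationary Gas Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gro\ss, Pfetsch, and Skutella proved that it is strongly NP-hard to decide whether given supplies and demands can be met by a $2$-stage gas flow within a given interval of potentials. We show that the length of the shortest such interval is NP-hard to approximate within $n^{1-\varepsilon}$, even in planar $n$-node networks with maximum degree three, unit resistances, and balances in $\{-1,0,1\}$. The exponent is optimal, since the stationary flow is within a factor $n-1$. We also prove that the $k$-stage gas $b$-flow problem is $\ER$-complete for every $k\ge2$, and that the maximum $k$-stage gas $s$-$t$-flow problem is $\ER$-complete for every $k\ge3$.

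\medskip\noindent
\emph{Keywords:} gas network, instationary gas flow, hardness of approximation, existential theory of the reals
\end{abstract}

\section{Introduction}

This paper determines how hard it is to compute time-varying gas flows in the $k$-stage model of Gro\ss, Pfetsch, and Skutella~\cite{GPS}. Their main theorem~\cite[Theorem~10]{GPS} says that feasibility of $2$-stage gas $b$-flows is strongly NP-hard. To our knowledge it has remained the strongest hardness result for the model. It leaves open whether a wider pressure range makes the problem tractable, whether the problem belongs to NP, and whether hardness occurs with a single source and sink. We show that hardness persists when the interval of potentials is enlarged by a factor $n^{1-\varepsilon}$, that the problem is not in NP unless $\mathrm{NP}=\ER$, and that one source and one sink suffice for hardness from three stages on.

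We recall the model in Sect.~\ref{sec:model} and show in Sect.~\ref{sec:upper} that stationary flows lose a factor of at most $n-1$. Sect.~\ref{sec:gap} contains the matching lower bound, which is our main result (Theorem~\ref{thm:gap}). The $\ER$-completeness results (Theorem~\ref{thm:ER}) follow in Sect.~\ref{sec:ER}.

\section{Stationary and $k$-Stage Gas Flows}\label{sec:model}

A \emph{network} is a directed graph $G=(V,A)$ with $n$ nodes and resistances $\beta_a>0$, $a\in A$. Degrees and connectivity refer to the underlying undirected graph. Node potentials $\pi\in\R^V$, which stand for squared pressures, induce a \emph{stationary gas flow}~$x$ through Weymouth's equation
\[
\beta_a x_a|x_a|=\pi_u-\pi_v\qquad\text{for }a=(u,v)\in A.
\]
Equivalently, $x_a=f(\pi_u-\pi_v)/\sqrt{\beta_a}$ with $f(\sigma):=\sgn(\sigma)\sqrt{|\sigma|}$. Negative flow runs against the direction of the arc. In a connected network, any node balances that sum to zero are met by exactly one stationary gas flow. Its potentials are unique up to translation and can be computed efficiently to any precision by convex programming; see~\cite{CCHKB,Maugis} and~\cite[Sect.~2]{GPS}. We refer to~\cite{overview} for a survey of stationary flows.

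A \emph{$k$-stage gas flow}~\cite{GPS} consists of stationary gas flows $x^1,\dots,x^k$, induced by potentials $\pi^1,\dots,\pi^k$. We write $\pi_v:=(\pi_v^1,\dots,\pi_v^k)$, and $g(d):=\sum_{i=1}^k f(d_i)$ for $d\in\R^k$. The \emph{total flow} on $a=(u,v)$ is
\[
y_a:=x^1_a+\dots+x^k_a=g(\pi_u-\pi_v)/\sqrt{\beta_a}.
\]
Let $b\in\R^V$ satisfy $b(V)=0$, where $b(S):=\sum_{v\in S}b_v$. We speak of a \emph{$k$-stage gas $b$-flow} if the net outflow of~$y$ at each node~$v$ is~$b_v$. The balances of the individual stages are unrestricted. If $b_s=-b_t=Q$ and $b$ vanishes elsewhere, the flow is a \emph{$k$-stage gas $s$-$t$-flow} of value~$Q$. A flow is \emph{feasible} if all its potentials lie in a given interval $[\pi_{\min},\pi_{\max}]$. Only the length of this interval matters. For a connected network, let $\rho_k(b)$ be the least length for which a feasible $k$-stage gas $b$-flow exists. The minimum is attained by compactness. All input numbers in this paper are rational.

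By distinguishing equal and opposite signs, one obtains for all $\alpha,\gamma\in\R$
\begin{equation}\label{eq:square}
\tfrac12|\alpha-\gamma|(|\alpha|+|\gamma|)\le\bigl|\alpha|\alpha|-\gamma|\gamma|\bigr|\le|\alpha-\gamma|(|\alpha|+|\gamma|).
\end{equation}
With $\alpha=f(\sigma+\tau)$ and $\gamma=f(\sigma)$, the left inequality yields
\begin{equation}\label{eq:f}
|f(\sigma+\tau)-f(\sigma)|\le\min\bigl\{\sqrt{2|\tau|},\ 2|\tau|/\sqrt{|\sigma|}\bigr\},
\end{equation}
where the second term is omitted if $\sigma=0$. It also gives a short proof of the following known fact.

\begin{lemma}[{\cite[Lemma~4]{GPS}}]\label{lem:mean}
In a $2$-stage gas flow, let $\mu:=\frac12(\pi^1+\pi^2)$. For every arc $a=(u,v)$, the numbers $\mu_u-\mu_v$ and $y_a$ have the same sign, and $|\mu_u-\mu_v|\ge\beta_ay_a^2/4$.
\end{lemma}

\begin{proof}
With $\alpha=x^1_a$ and $\gamma=-x^2_a$ we have $y_a=\alpha-\gamma$ and $2(\mu_u-\mu_v)=\beta_a(\alpha|\alpha|-\gamma|\gamma|)$. Now use~\eqref{eq:square} and the strict monotonicity of $\alpha\mapsto\alpha|\alpha|$.
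\end{proof}

\section{Approximation by Stationary Flows}\label{sec:upper}

Repeating the stationary gas $b/k$-flow $k$ times gives a $k$-stage gas $b$-flow whose potentials span an interval of length $\rho_1(b)/k^2$. By~\cite[Example~9]{GPS}, this can exceed the optimum by a factor of order~$\sqrt n$. The loss is never more than linear.

\begin{theorem}\label{thm:upper}
In every connected network and for every $k$,
\[
\rho_k(b)\le\rho_1(b)/k^2\le(n-1)\,\rho_k(b).
\]
\end{theorem}

\begin{proof}
Only the second inequality needs proof. Sort the potentials of the stationary gas $b/k$-flow, and suppose that two consecutive values differ by more than $\rho:=\rho_k(b)$. Let $S$ be the set of nodes above this gap, and let $C\ne\emptyset$ be the set of arcs with exactly one end in~$S$. Each $a\in C$ carries more than $\sqrt{\rho/\beta_a}$ units out of~$S$, so $b(S)>k\sum_{a\in C}\sqrt{\rho/\beta_a}$. But $k$ stages with potentials in an interval of length~$\rho$ move at most $k\sum_{a\in C}\sqrt{\rho/\beta_a}$ units across the cut. This contradicts the definition of~$\rho$.
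\end{proof}

\section{Inapproximability of $2$-Stage Gas $b$-Flows}\label{sec:gap}

For two stages, no efficient algorithm does much better than the stationary flow.

\begin{theorem}\label{thm:gap}
Fix $\varepsilon>0$. Given a connected network with $n$ nodes, balances~$b$, and a positive integer $R\le n$, it is NP-hard to distinguish between
\[
\rho_2(b)\le R\qquad\text{and}\qquad\rho_2(b)>n^{1-\varepsilon}R.
\]
This holds even for planar networks of maximum degree three with $\beta\equiv1$ and $b\in\{-1,0,1\}^V$.
\end{theorem}

The gadgets in~\cite{GPS} force potentials to the ends of the interval, so they cease to work when the interval is enlarged. We use a gadget whose analysis does not involve the interval. It has two terminals, and it is NP-hard to decide whether the average potential~$\mu$ must drop between them. The drops then add up in a serial composition.

\subsection{Steep and flat blocks}

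A \emph{block} is a connected network $H$ with maximum degree at most three, unit resistances, and balances in $\{-1,0,1\}$ that sum to zero. It has two distinct terminals: a leaf~$p$ with $b_p=1$, and a node~$q$ of degree at most two. We denote its number of nodes by~$h$, so there are at most $3h/2$ arcs. A node set~$S$ is \emph{admissible} if it contains~$p$, avoids~$q$, and induces a connected subgraph. The block is
\begin{itemize}
\item \emph{steep} if $b(S)\ge1$ for every admissible~$S$;
\item \emph{flat} if there is an admissible $S$ such that $b(S)\le-1$ and $H-S$ is connected.
\end{itemize}

\begin{lemma}\label{lem:steep}
Every $2$-stage gas $b$-flow in a steep block satisfies $\mu_p-\mu_q\ge1/(9h^2)$.
\end{lemma}

\begin{proof}
Let $S$ be the set of nodes that can be reached from~$p$ along arcs whose total flow, in the direction of traversal, is at least $2/(3h)$. If $q\notin S$, then $S$ is admissible and has net outflow at least~$1$. Some arc then carries at least $2/(3h)$ units out of~$S$, contrary to the definition of~$S$. Hence $q\in S$. By Lemma~\ref{lem:mean}, $\mu$ drops by at least $1/(9h^2)$ on each arc of the corresponding path from $p$ to~$q$.
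\end{proof}

\begin{lemma}\label{lem:flat}
A flat block has a $2$-stage gas $b$-flow with $\mu_p=\mu_q=0$ whose potentials lie in $[-2h^8,2h^8]$.
\end{lemma}

\begin{proof}
We look for potentials $\pi^1=\mu+\delta$ and $\pi^2=\mu-\delta$. For fixed $\delta\in\R^V$, consider the function
\[
\mu\mapsto\frac23\sum_{(u,v)\in A}\Bigl(|\mu_u-\mu_v+\delta_u-\delta_v|^{3/2}+|\mu_u-\mu_v-\delta_u+\delta_v|^{3/2}\Bigr)-\sum_{v\in V}b_v\mu_v
\]
on the subspace $\mu_q=0$. It is differentiable and, as $H$ is connected, strictly convex and coercive. Its partial derivative with respect to~$\mu_v$ is the net total outflow at~$v$ minus~$b_v$. Thus its unique minimizer $\mu(\delta)$ yields a $2$-stage gas $b$-flow; the balance at~$q$ follows from the others. Coercivity is uniform on bounded sets of~$\delta$, so $\mu(\delta)$ is locally bounded. By uniqueness, it is therefore continuous in~$\delta$.

By Lemma~\ref{lem:mean}, the total flow runs from higher to lower values of~$\mu$ and is thus acyclic. Hence $|y_a|$ is at most the total supply, which is at most $h/2$.

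Let $T$ be a node set such that $T$ and its complement both induce connected subgraphs. Let $\delta=\lambda\one_T$ with $\lambda\ge0$, where $\one_T$ is the indicator vector of~$T$. An arc $a=(u,v)$ that does not cross the cut has $y_a=2f(\mu_u-\mu_v)$, and so $|\mu_u-\mu_v|\le h^2/16$. Consequently,
\begin{equation}\label{eq:osc}
\Bigl(\max_T\mu-\min_T\mu\Bigr)+\Bigl(\max_{V\setminus T}\mu-\min_{V\setminus T}\mu\Bigr)\le\frac{h^3}{16}.
\end{equation}
Suppose in addition that $b(T)\ge1$ and $\lambda=h^8$. Some arc carries at least $2/(3h)$ units from a node $u\in T$ to a node $v\notin T$. Then $d:=\mu_u-\mu_v$ is positive, and~\eqref{eq:f} gives
\[
\frac2{3h}\le\bigl(f(\lambda+d)-f(\lambda)\bigr)+\bigl(f(-\lambda+d)-f(-\lambda)\bigr)\le\frac{4d}{h^4}.
\]
So $d\ge h^3/6$. By~\eqref{eq:osc}, every value of~$\mu$ on~$T$ exceeds every value outside~$T$.

Let $S$ be a set witnessing that $H$ is flat. The preceding argument applies to $T_1:=\{p\}$, where it gives $\mu_p>\mu_q$, and to $T_2:=V\setminus S$, where it gives $\mu_p<\mu_q$. Move $\delta$ along the segments from $h^8\one_{T_1}$ to~$0$ and from~$0$ to $h^8\one_{T_2}$. By continuity, $\mu_p=\mu_q=0$ for some $\delta=\lambda\one_{T_j}$ with $0\le\lambda\le h^8$. Since $T_j$ separates $p$ from~$q$, inequality~\eqref{eq:osc} shows that $|\mu_v|\le h^3/16$ for all~$v$. Hence $|\mu_v\pm\delta_v|\le2h^8$.
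\end{proof}

\subsection{Reduction from Rectilinear Steiner Tree}

The Rectilinear Steiner Tree problem asks whether a given set $Z\subset\mathbb Z^2$ of at least two points can be connected by horizontal and vertical segments whose total length is at most a given positive integer~$K$. It is strongly NP-complete~\cite{GJ77}, \cite[ND13]{GJ79}. Hanan~\cite{Hanan} showed that some shortest solution is a tree in the grid formed by the horizontal and vertical lines through the points of~$Z$.

Encoding Steiner trees as connected subgraphs with signed node weights is a known idea; see~\cite{Johnson}. Here we also need the complement of the subgraph to be connected.

\begin{lemma}\label{lem:steiner}
It is NP-hard to distinguish flat planar blocks from steep planar blocks.
\end{lemma}

\begin{proof}
Take an instance $(Z,K)$ with polynomially bounded numbers. After translating~$Z$ and doubling all numbers, we have $Z\subseteq\{2,4,\dots,2L\}^2$ for some~$L$. Let $\Gamma$ be the grid graph on $\{1,\dots,2L+1\}^2$. Call a point \emph{even} if both coordinates are even, and \emph{odd} if both are odd. For a yes-instance, Hanan's theorem provides a tree $\Theta\subseteq\Gamma$ that contains~$Z$, has at most~$K$ edges, and is a union of segments of length two between even points. For a no-instance, every connected subgraph of~$\Gamma$ containing~$Z$ has at least $K+1$ edges.

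Put $W:=2K+2$ and $P:=|Z|W-2K-1$. Give all nodes of~$\Gamma$ balance~$0$, and build~$H$ as follows, with arbitrary arc directions.
\begin{enumerate}
\item Subdivide each edge of $\Gamma$ by two nodes of balance~$1$.
\item Attach to each point of $Z$ a pendant path of $W$ nodes of balance~$-1$.
\item Attach to one point of $Z$ a further pendant path of $P$ nodes of balance~$1$. Its free end is~$p$.
\item Join a new node $q$ of balance~$0$ to the corner $(1,1)$. Attach to~$q$ a pendant path with balances $\pm1$ that brings the sum of all balances to zero.
\item Replace each grid node of degree $d\ge4$ by a cycle of $d$ nodes of balance~$0$. These take over one incident edge each, in the order of a planar embedding.
\end{enumerate}
The result is a planar block of polynomial size.

\emph{A no-instance yields a steep block.} Let $S$ be admissible. If $S$ lies within the path from step~3, then $b(S)\ge1$. Otherwise it contains that entire path. Say that $S$ \emph{meets} a grid node if it contains that node or part of its replacement cycle. The set~$S$ can enter a path from step~2 only if it meets the corresponding point of~$Z$. If some point of~$Z$ is not met, then
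\[
b(S)\ge P-(|Z|-1)W=1.
\]
If all are met, they are connected in~$\Gamma$ by edges both of whose subdivision nodes lie in~$S$. There are at least $K+1$ such edges, so
\[
b(S)\ge P-|Z|W+2(K+1)=1.
\]

\emph{A yes-instance yields a flat block.} Let $S$ consist of all nodes arising from nodes and edges of~$\Theta$, together with the paths from steps 2 and~3. Then $S$ is admissible, and $b(S)\le P-|Z|W+2K=-1$.

To see that $H-S$ is connected, consider the coarse grid on the odd points. The segments of~$\Theta$ form an acyclic subgraph of its planar dual. Since minimal cuts correspond to dual cycles, deleting the coarse edges crossed by~$\Theta$ leaves the coarse grid connected. So all odd points lie in one component of $\Gamma-V(\Theta)$. A point with exactly one even coordinate is adjacent to an odd point, and an even point outside~$\Theta$ has all its neighbors outside~$\Theta$. Hence $\Gamma-V(\Theta)$ is connected. Moreover, $\Theta$ is an induced subgraph of~$\Gamma$. Every grid edge outside~$\Theta$ therefore has an end outside~$\Theta$, to which its subdivision nodes remain attached. Finally, the nodes from step~4 are attached to an odd point.
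\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $H$ be a planar block that is flat or steep. Set
\[
R:=4h^8,\qquad N:=(300h^{11})^{\lceil1/\varepsilon\rceil}.
\]
Take $N$ copies of~$H$ with terminals $p_j,q_j$, and add the arcs $(q_j,p_{j+1})$, $1\le j<N$, with unit resistance. The new arcs are bridges, so the network is planar. It has maximum degree three and $n=Nh\ge R$ nodes, which is polynomial in~$h$.

If $H$ is flat, use the potentials of Lemma~\ref{lem:flat} in every copy. The bridges carry total flow zero by Lemma~\ref{lem:mean}. We obtain a $2$-stage gas $b$-flow, and $\rho_2(b)\le R$.

If $H$ is steep, consider any $2$-stage gas $b$-flow. As the balances of each copy sum to zero, the bridges carry total flow zero. Thus $\mu_{q_j}=\mu_{p_{j+1}}$ by Lemma~\ref{lem:mean}, and Lemma~\ref{lem:steep} applies to each copy. Since $n^\varepsilon\ge300h^{11}$,
\[
\mu_{p_1}-\mu_{q_N}\ge\frac N{9h^2}=\frac{nR}{36h^{11}}>8\,n^{1-\varepsilon}R.
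\]
Every interval containing the potentials also contains $\mu_{p_1}$ and~$\mu_{q_N}$.
\end{proof}

\begin{remark}
The gap does not depend on meeting the balances exactly. Let $H$ be steep, and suppose that a $2$-stage gas flow violates~$b$ by at most $1/n$ in total and uses an interval of length $\rho\le n$. An admissible set in one copy, together with all earlier copies, still has net outflow at least~$\frac12$. The proof of Lemma~\ref{lem:steep} then gives a drop of at least $1/(36h^2)$ per copy. A bridge has $|y_a|\le1/n$, so by~\eqref{eq:square} it changes $\mu$ by at most $\sqrt\rho/n\le1/(72h^2)$. Hence $\rho\ge N/(72h^2)>n^{1-\varepsilon}R$. For $\rho>n$ this bound is trivial.
\end{remark}

\begin{remark}
One may instead fix the length~$R$ of the interval and maximize the factor~$\lambda$ for which a feasible $2$-stage gas $\lambda b$-flow exists. Since $\rho_2(\lambda b)=\lambda^2\rho_2(b)$, the optimum for $b\ne0$ is $\sqrt{R/\rho_2(b)}$. The stationary flow approximates it within $\sqrt{n-1}$, while approximation within $n^{1/2-\varepsilon}$ is NP-hard.
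\end{remark}

\section{Exact Complexity}\label{sec:ER}

The class $\ER$ consists of the problems that reduce in polynomial time to deciding existential first-order sentences over the real numbers. It contains NP; see~\cite{compendium} for background.

\begin{theorem}\label{thm:ER}
The following problems are $\ER$-complete, even if all numerators and denominators in the input are polynomially bounded:
\begin{enumerate}
\item[(a)] for every fixed $k\ge2$, deciding whether a feasible $k$-stage gas $b$-flow exists;
\item[(b)] for every fixed $k\ge3$, deciding whether a feasible $k$-stage gas $s$-$t$-flow of value at least a given number~$Q$ exists.
\end{enumerate}
\end{theorem}

We reduce from the problem ETR-INV of Abrahamsen, Adamaszek, and Miltzow. An instance~$\Phi$ is a set of equations of the forms $X=1$, $X+X'=X''$, and $XY=1$. Deciding whether it has a solution with all variables in $[\frac12,2]$ is $\ER$-complete~\cite[Theorem~7]{AAM}. The reduction needs three kinds of gadgets. Throughout, $k\ge2$ is fixed, constants may depend on~$k$, and $\one$ is the all-ones vector in~$\R^k$.

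\subsection{Anchors}

An \emph{anchored network} has unit resistances and a set of nodes, called \emph{anchors}, each with a rational \emph{level}~$c_v$. The other nodes are \emph{free}; for them we put $c_v:=0$. A \emph{state} assigns to every node a vector $\pi_v\in\R^k$, with $\pi_v=c_v\one$ at each anchor. The potentials of free nodes are unrestricted. Anchors can be enforced by a variant of the gadget in~\cite[Sect.~6.1]{GPS}.

\begin{lemma}\label{lem:anchor}
Consider an anchored network with balances~$b$ and an integer $R>\max_v|c_v|$. The question whether some state with potentials in $[-R,R]$ induces a $k$-stage gas $b$-flow reduces to the problem in Theorem~\ref{thm:ER}(a). If $b_v=-2kc_v$ for all nodes~$v$, it also reduces to the problem in Theorem~\ref{thm:ER}(b).
\end{lemma}

\begin{proof}
Use the interval $[-R,R]$, which may be translated if positive potentials are desired. For each anchor~$v$ add nodes $s_v,t_v$, an arc $(s_v,v)$ of resistance $1/(R-c_v)$, and an arc $(v,t_v)$ of resistance $1/(R+c_v)$. In each stage~$i$ of a feasible flow,
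\begin{equation}\label{eq:anchor}
x^i_{(s_v,v)}+x^i_{(v,t_v)}\le\sqrt{(R-c_v)(R-\pi^i_v)}+\sqrt{(R+c_v)(R+\pi^i_v)}\le2R
\end{equation}
by the inequality of arithmetic and geometric means. Equality holds throughout if and only if $\pi^i_{s_v}=R$, $\pi^i_{t_v}=-R$, and $\pi^i_v=c_v$. The two flows are then $R-c_v$ and $R+c_v$.

For (a), give $s_v$ the balance $k(R-c_v)$, give $t_v$ the balance $-k(R+c_v)$, and add $2kc_v$ to~$b_v$. These balances force equality in~\eqref{eq:anchor} in every stage. The remaining conditions are exactly those of the anchored network.

For (b), the modified balances vanish at all original nodes. Merge all $s_v$ into a source~$s$ and all $t_v$ into a sink~$t$, and let $Q$ be $kR$ times the number of anchors. The left-hand sides of~\eqref{eq:anchor} sum to twice the value of an $s$-$t$-flow. So the value is at least~$Q$ if and only if equality holds in all of them. In that case, flow conservation at the original nodes says that the state induces a $b$-flow in the anchored network.
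\end{proof}

\subsection{Paths with adjustable flow}

In a stationary flow, the potentials at the ends of a path determine the flow through it. With several stages, the flow can be adjusted while the ends are kept fixed. Part~(ii) of the next lemma builds on the cyclic pattern of~\cite[Example~6]{GPS}.

\begin{lemma}\label{lem:path}
Consider a directed path from $u$ to~$v$ with unit resistances and given vectors $\pi_u,\pi_v$. Let $d:=\pi_u-\pi_v$, $y\ge1$, and $M\ge\max\{y^2,\|d\|_\infty\}$. Suppose that
\begin{enumerate}
\item[(i)] the path has two arcs and $d_i\ge y^2$ for all~$i$, or
\item[(ii)] the path has $k+2$ arcs and $k\ge3$.
\end{enumerate}
Then there are potentials for the inner nodes such that every arc has total flow~$y$ and all potential differences are $O(M^2)$.
\end{lemma}

\begin{proof}
The entries of $x(\tau):=\frac yk\one+\tau(k-1,-1,\dots,-1)$ sum to~$y$ for every~$\tau$.

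(i) Choose the potentials of the middle node so that the second arc has stage flows~$x(\tau)$. The total flow on the first arc is then
\[
\Psi(\tau)=\sum_{i=1}^k f\bigl(d_i-x_i(\tau)|x_i(\tau)|\bigr).
\]
As $d_i\ge2(y/k)^2$, we have $\Psi(0)\ge y$. For $\tau=2kM$ we have $|x_i(\tau)|\ge kM$. By~\eqref{eq:f}, the $i$th term then differs from $-x_i(\tau)$ by at most $2/k$. Hence $\Psi(2kM)\le-y+2\le y$, and $\Psi(\tau)=y$ for some $\tau\in[0,2kM]$.

(ii) Let $\tau:=3\sqrt M$, and use the $k$ cyclic shifts of $x(-\tau)$ as stage flows on the first $k$ arcs. Along these arcs, the potential \emph{rises} in every stage by the same amount
\begin{align*}
\theta&=\bigl((k-1)\tau-\tfrac yk\bigr)^2-(k-1)\bigl(\tau+\tfrac yk\bigr)^2\\
&=(k-1)(k-2)\tau^2-4(k-1)\tau\tfrac yk-(k-2)\bigl(\tfrac yk\bigr)^2.
\end{align*}
Since $y/k\le\sqrt M/3$, we get $\theta\ge(k-1)(9(k-2)-5)M\ge8M$, and $\theta=O(M)$. The ends of the last two arcs differ by $d+\theta\one$, so~(i) applies with $M$ replaced by $M+\theta$.
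\end{proof}

\subsection{Inversion nodes}

For a state of an anchored network, let $e_v$ denote the net total outflow at~$v$. In this subsection we prescribe no balances. We impose linear equations on the~$e_v$ and on additional real unknowns instead.

To \emph{probe} a node~$v$ at level~$c$, add a new anchor~$o$ of level~$c$ whose only arc is $(v,o)$. Then
\[
F_c(v):=g(\pi_v-c\one)=-e_o
\]
can be used in the equations. For $r>0$, let $B_r(\sigma):=f(\sigma+r)-f(\sigma-r)$, so that
\[
D_r(v):=F_{-r}(v)-F_r(v)=\sum_{i=1}^kB_r(\pi^i_v).
\]
The function $B_r$ is even and positive, and it decreases strictly to zero on $[0,\infty)$. It is strictly concave on $[-r,r]$ and convex on $[r,\infty)$. We have $B_r(0)=2\sqrt r$ and $B_r(r)=\sqrt{2r}$.

\begin{observation}\label{obs:psi}
There is a number $\kappa$ such that $\psi:=\kappa B_3-B_{1/2}$ has a positive maximum on~$\R$ that is attained exactly at $\pm1$.
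\end{observation}

\begin{proof}
Let
\[
\kappa:=\frac{B_{1/2}'(1)}{B_3'(1)}=\frac{1/\sqrt2-1/\sqrt6}{1/\sqrt8-1/4}\in(2,3).
\]
Then $\psi'(1)=0$ and $\psi$ is strictly concave on $[\frac12,3]$, so $1$ is its unique maximizer there. From $B_3(1)=2+\sqrt2$ and $B_{1/2}(1)<0.52$ we get $\psi(1)>3.41\kappa-0.52>0$. On $[0,\frac12]$ we have $\psi\le2\sqrt3\,\kappa-1<3.47\kappa-1$. On $[3,\infty)$ we have $\psi<\sqrt6\,\kappa<2.45\kappa$. Both bounds are smaller than $\psi(1)$, and $\psi$ is even.
\end{proof}

A system of conditions on a state and on additional unknowns \emph{encodes}~$\Phi$ if it has two properties. First, if the system is solvable, then $\Phi$ is a yes-instance. Second, if $\Phi$ is a yes-instance, then the system has a solution whose potentials and unknowns are bounded in absolute value by a fixed polynomial in the size of~$\Phi$.

\begin{lemma}\label{lem:inv}
In polynomial time, one can construct an anchored network with levels in $\{0,\pm\frac12,\pm1,\pm3\}$ and a system of linear equations, in the $e_v$ and the variables of~$\Phi$, that encodes~$\Phi$. All coefficients and right-hand sides are integers bounded by a constant.
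\end{lemma}

\begin{proof}
Probes are added wherever they are used below. We keep the linear equations of~$\Phi$.

\emph{Ranges.} For each variable~$X$, add free nodes $v,v'$ and the equations
\[
2X-1=2k-D_1(v),\qquad 4-2X=2k-D_1(v').
\]
The right-hand sides are nonnegative, which forces $X\in[\frac12,2]$. Conversely, $B_1(5)<\frac12$, so each right-hand side takes every value in $[0,3]$ on the vectors $\sigma\one$ with $0\le\sigma\le5$.

\emph{Selecting a stage.} For each equation $XY=1$, add a free node~$w$, anchors $o^+$ and~$o^-$ of levels $1$ and~$-1$, and the equations
\begin{equation}\label{eq:select}
kF_c(w)=F_c(o^+)+(k-1)F_c(o^-)\qquad\text{for }c\in\{\pm\tfrac12,\pm3\}.
\end{equation}
They say that $F_c(w)=f(1-c)+(k-1)f(-1-c)$. This holds if one entry of~$\pi_w$ is~$1$ and all others are~$-1$. Conversely, \eqref{eq:select} implies $D_r(w)=kB_r(1)$ for $r\in\{\frac12,3\}$, and hence $\sum_i\psi(\pi^i_w)=k\psi(1)$. By Observation~\ref{obs:psi}, all entries of~$\pi_w$ are $\pm1$. As $F_3(w)$ increases strictly with the number of entries equal to~$1$, there is exactly one stage~$j$ with $\pi^j_w=1$.

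\emph{Fixing the other stages.} Add a free node~$u$ and an arc $(u,w)$. The total flow $g(\pi_u-\pi_w)$ on this arc equals $e_u$ minus the flows to the probes of~$u$. We may therefore require
\begin{equation}\label{eq:silence}
g(\pi_u-\pi_w)-F_1(u)=2(k-1).
\end{equation}
The terms of stage~$j$ cancel, and the left-hand side equals $\sum_{i\ne j}B_1(\pi_u^i)$. So~\eqref{eq:silence} holds if and only if $\pi^i_u=0$ for all $i\ne j$. The entry $\tau:=\pi_u^j$ is unrestricted.

\emph{Inversion.} Finally, require
\begin{equation}\label{eq:invert}
2X=F_{-1}(u)+F_0(u)-(k-1),\qquad Y=2\bigl(F_{-1}(u)-F_0(u)-(k-1)\bigr).
\end{equation}
These equations read $2X=f(\tau+1)+f(\tau)$ and $Y=2(f(\tau+1)-f(\tau))$. Since $X\ge\frac12$, the first forces $\tau\ge0$, and then $XY=(\tau+1)-\tau=1$. Conversely, for each $X\in[\frac12,2]$ the first equation has a solution $\tau\in[0,4]$, and the second then holds for $Y=1/X$.
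\end{proof}

\subsection{Reduction from ETR-INV}

\begin{proof}[Proof of Theorem~\ref{thm:ER}]
Both problems belong to $\ER$. Indeed, Weymouth's equation is the disjunction of two quadratic equations with sign conditions, and all other constraints are linear. For hardness, we transform the system of Lemma~\ref{lem:inv} in three steps, each of which preserves the property of encoding~$\Phi$.

\emph{Step 1: Equations become disjoint node sets.} For each node~$v$, introduce an unknown~$\xi_v$, substitute it for~$e_v$, and add the equation $e_v-\xi_v=0$. For each unknown~$\xi$, including the variables of~$\Phi$, introduce an unknown~$\bar\xi$ with $\xi+\bar\xi=0$, and use it to remove negative coefficients. Write integer multiples as repeated terms. Every equation now says that a sum of terms with coefficient~$1$ equals an integer, and every~$e_v$ occurs exactly once.

For each unknown~$\xi$, barred or not, add a free node~$z_\xi$. For each occurrence of~$\xi$, add an anchor~$o$ of level~$0$ whose only arc is $(o,z_\xi)$, and replace the occurrence by~$e_o$. All these anchors have the same outflow $g(-\pi_{z_\xi})$. It takes any desired value~$\xi$ for $\pi_{z_\xi}=-\xi|\xi|k^{-2}\one$. The system thus becomes
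\begin{equation}\label{eq:groups}
\sum_{v\in U}e_v=r_U\qquad\text{for }U\in\mathcal U,
\end{equation}
where $\mathcal U$ is a family of disjoint node sets and the $r_U$ are integers. Add the set of all nodes~$z_\xi$ to~$\mathcal U$, with the right-hand side that makes $\sum_Ur_U=0$. Its equation is redundant because $\sum_ve_v=0$. Now $\mathcal U$ partitions the nodes.

\emph{Step 2: Node sets become balances.} Choose a polynomially bounded integer~$E$ such that, for a yes-instance, some solution of~\eqref{eq:groups} has all $|\pi_v^i|$ and $|e_v|$ at most~$E$. For each $U\in\mathcal U$, add a free node~$m_U$. Connect each $v\in U$ to~$m_U$ by its own directed path of two arcs, whose middle node is free and has balance~$0$. Set
\[
b_v:=E+1\quad\text{for }v\in U,\qquad b_{m_U}:=r_U-|U|(E+1).
\]
These balances sum to zero. Let $e_v$ still denote the outflow on the old arcs. In a $b$-flow, the path from~$v$ carries $E+1-e_v$ units, and the balance condition at~$m_U$ is exactly~\eqref{eq:groups}. Conversely, take a solution of~\eqref{eq:groups} bounded by~$E$, and put $\pi_{m_U}:=-(E+(2E+1)^2)\one$. The required path flows lie in $[1,2E+1]$. Lemma~\ref{lem:path}(i) realizes them with polynomially bounded potentials.

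\emph{Step 3, for (b) only: Balances become $-2kc_v$.} For each node~$v$ constructed so far, $\sigma_v:=b_v+2kc_v$ is an integer. If $\sigma_v\ne0$, add an anchor~$v'$ with level $-\sigma_v/(2k)$ and balance~$\sigma_v$, and subtract $\sigma_v$ from~$b_v$. Join $v'$ and~$v$ by a path of $k+2$ arcs whose inner nodes are free and have balance~$0$. Direct it towards~$v$ if $\sigma_v>0$ and towards~$v'$ otherwise. Every flow meeting the new balances sends $|\sigma_v|$ units along this path, so it restricts to a solution of the previous instance. Conversely, since $k\ge3$, Lemma~\ref{lem:path}(ii) extends a polynomially bounded solution of the previous instance to a polynomially bounded solution of the new one. Now $b_v=-2kc_v$ holds at every node.

Finally, choose a polynomially bounded integer~$R$ that exceeds all $|c_v|$ and the bound on the potentials for yes-instances. Apply Lemma~\ref{lem:anchor} after Step~2 for~(a), and after Step~3 for~(b). All numerators and denominators in the resulting instances are polynomially bounded.
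\end{proof}

For $k\le2$, a maximum $k$-stage gas $s$-$t$-flow can be chosen stationary~\cite[Theorem~3]{GPS}, so its value is efficiently computable to any precision. For $k\ge3$, this weaker form of tractability fails as well.

\begin{corollary}
For every fixed $k\ge3$, the maximum value of a feasible $k$-stage gas $s$-$t$-flow has no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
\end{corollary}

\begin{proof}
One-in-Three 3SAT without negations is NP-complete~\cite[LO4]{GJ79}. Represent each Boolean variable by the equations $XY=1$ and $2X+2Y=5$, so that $X\in\{\frac12,2\}$, and each clause by $X+X'+X''=3$. The reduction above handles these linear equations without change.

Suppose that the equations of Lemma~\ref{lem:inv} hold up to an error~$\gamma$. The following estimates for $\gamma\to0$ concern a single gadget, so they are independent of the instance. The functions $\psi$ and~$B_1$ have positive maxima and vanish at infinity. Their near-maximizers are therefore close to their maximizers. As $f$ is uniformly continuous, \eqref{eq:select} and~\eqref{eq:silence} force $\pi_w$ and the entries $\pi_u^i$, $i\ne j$, to within $o(1)$ of the values found above. The range equations and~\eqref{eq:invert} then give $-o(1)\le\tau\le4$ and $XY=1+o(1)$. So $X$ is within $o(1)$ of $\frac12$ or~$2$. For a sufficiently small constant~$\gamma$, rounding thus yields a satisfying assignment.

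Now take a feasible $s$-$t$-flow of value at least $Q-\eta$, where $\eta\le1$. Each instance of~\eqref{eq:anchor} has slack at most~$2\eta$. The slack of its second inequality is at least $\frac12\bigl(\sqrt{R-c_v}-\sqrt{R-\pi^i_v}\bigr)^2$. Hence $\pi_v^i$ and the two flows in~\eqref{eq:anchor} are within $O(\sqrt{R\eta})$ of $c_v$, $R-c_v$, and $R+c_v$, respectively. Reset all anchors to their levels. By~\eqref{eq:f}, the resulting state meets the balances of the anchored network up to a total error of $\eta^{1/4}$ times a polynomial. Each equation~\eqref{eq:groups} is a sum of balance conditions, and undoing Step~1 increases errors by at most a constant factor.

For a suitable inverse polynomial~$\eta$, all errors are therefore below~$\gamma$. The maximum value is then~$Q$ for satisfiable formulas and less than $Q-\eta$ otherwise. Since $Q$ is polynomially bounded, an approximation scheme would distinguish these cases in polynomial time.
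\end{proof}

We close with a comparison to stationary problems. Potential-based flow problems are known to become NP-hard when arcs can be switched off~\cite{easyhard}. For the reconfiguration of electrical distribution networks, Wallisch et al.~\cite{DNR} recently proved an upper bound of~$n$ and a lower bound of $n^{1-\varepsilon}$ on the approximation ratio, the latter also for planar graphs. Those problems contain explicit discrete decisions. The networks in Theorem~\ref{thm:gap} consist only of identical pipes. A large difference between the two stages nearly blocks the total flow across a cut, and the choice of this cut takes the place of the switches.

\begin{remark}
Theorem~\ref{thm:gap} is proved for two stages only. Its proof relies on Lemma~\ref{lem:mean}, whereas for $k\ge3$ flow can move towards higher average potentials, as Lemma~\ref{lem:path}(ii) shows. Theorem~\ref{thm:upper} holds for all~$k$, but we do not know the best approximation ratio for $\rho_k$ when $k\ge3$.
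\end{remark}

\end{document}
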